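# When unequal forgetting rates destroy persistency of excitation in DREM-based adaptive observers

Claude

*Autonomous unpublished manuscript*

*Abstract* The adaptive observer of Zare, Aliyari Shoorehdeli, Tavan and Sabahi uses dynamic regressor extension and mixing (DREM) with a separate forgetting rate in each row of the extended regressor. We determine when this extension carries persistency of excitation (PE) from a bounded regressor to the determinant that drives the estimator. With at most two parameters it always does. With three or more, it does so for all bounded PE regressors if and only if the rates are equal. Unequal rates remain safe for a single output whose regressor is bounded and analytic in a strip. They fail for some smooth periodic regressor with one output, and for some trigonometric polynomial with two outputs. For normalized regressors with any number of outputs, a fixed window, and rates in a fixed compact range, the excitation level that excludes failure is of the order of the squared spread of the rates.

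## I. Introduction

DREM [1], [2] turns a regression with $p$ unknown parameters into $p$ scalar regressions. Their common regressor is the determinant $\Delta$ of an extended matrix $\Phi$. A poor extension can lose the excitation of the original regressor $\phi$ [1], so one needs to know which extensions preserve it. For banks of linear time-invariant filters applied to $\phi$, preservation holds for almost all filter parameters under additional assumptions on the regressor [3], [4]. The closest earlier result concerns Kreisselmeier's extension $\dot\Phi=-\tau\Phi+\phi\phi^\top$ with a scalar rate $\tau$ [5]. Aranovskiy, Ushirobira, Korotina and Vedyakov [6] proved that it always preserves PE.

The adaptive observer for bilinear systems in [7] replaces $\tau$ by a positive diagonal matrix $T$, and its analysis infers $\Delta\notin\mathcal L_2$ from PE of $\phi$. The extra freedom can be useful, since unequal rates can make $\Delta$ much larger when excitation is weak (Remark 1). However, $\Phi$ is then not symmetric, $\Delta$ can change sign, and [6] does not apply. We ask whether the determinant of this extension inherits PE. To our knowledge, this question has not been studied.

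The table gives the answer for a regressor with $p$ rows (parameters) and $q$ columns (outputs). "Preserved" means that every PE regressor in the class gives a PE determinant. "Lost" means that, for *every* such $T$, some periodic PE regressor in the class makes $\Delta$ decay exponentially.

| Regressor class | $p\le2$, or equal rates | $p\ge3$, rates not all equal |
|---|---|---|
| uniformly analytic, $q=1$ | preserved | preserved |
| uniformly analytic, $q\ge2$ | preserved | lost |
| bounded and $C^\infty$, or only bounded, any $q$ | preserved | lost |

Failure is therefore not removed by choosing the rates generically or close together. With $q=p\ge3$, it can occur even though $\phi(t)$ is invertible at every instant. We also find the sharp order of the excitation level that prevents failure, and we extend the negative result to stable minimum-phase row filters of any order.

Section II states the problem. Sections III and IV prove the positive and negative results for unequal rates. Section V treats the excitation level, including the case of equal rates, and the convergence of the estimator. Section VI applies the results to the tracking controller of [7].

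## II. Problem formulation

Consider the regression
$$\eta=\phi^\top\theta+\nu, \tag{1}$$
where $\theta\in\mathbb R^p$ is unknown, $\eta(t)\in\mathbb R^q$ is measured, $\phi:\mathbb R_+\to\mathbb R^{p\times q}$ is known, measurable and bounded, and $\nu$ is a perturbation. The estimator in [7, (64), (66), (67)] is
$$\dot\Phi=-T\Phi+M,\qquad M:=\phi\phi^\top, \tag{2}$$
$$\dot{\mathcal Y}=-T\mathcal Y+\phi\eta,\qquad \dot{\hat\theta}=\Lambda\,\mathrm{adj}(\Phi^\top\Phi)\,\Phi^\top(\mathcal Y-\Phi\hat\theta), \tag{3}$$
where $T=\mathrm{diag}(\tau_1,\dots,\tau_p)>0$ and $\Lambda>0$ is diagonal. In the notation of [7], $\phi=\Upsilon^\top\mathcal C$, $\eta=y-\mathcal C^\top\hat z$ and $\nu=\mathcal C^\top\bar z$. We write
$$\Delta:=\det\Phi,\qquad \tau_{\min}:=\min_j\tau_j,\qquad \tau_{\max}:=\max_j\tau_j,\qquad d:=\tau_{\max}-\tau_{\min},$$
and $\|\cdot\|$ denotes the spectral norm.

*Definition 1* A bounded signal $\phi$ is $(L,\alpha)$-PE, with $L,\alpha>0$, if
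$$\int_t^{t+L}\phi(s)\phi^\top(s)\,ds\ge\alpha I\quad\text{for all }t\ge0. \tag{4}$$
It is PE if this holds for some $L$ and $\alpha$. The same definition applies to the scalar $\Delta$.

*Definition 2* A signal is *uniformly analytic* if it has a bounded holomorphic extension to a half-strip $\{\mathrm{Re}\,z>t_0,\ |\mathrm{Im}\,z|<r\}$ with $r>0$. Finite sums of sinusoids and exponentially damped sinusoids are examples.

*Definition 3* A periodic regressor is *degenerate* for $T$ if it is PE and the unique periodic solution of (2) is singular at every time.

*Fact 1* Adding a bounded signal that tends to zero does not affect PE, although it may change $L$ and $\alpha$. Two solutions of (2) differ by $e^{-Tt}$ times a constant matrix. Hence PE of $\Delta$ does not depend on $\Phi(0)$, and a degenerate regressor gives $\Delta=O(e^{-\tau_{\min}t})$ for every $\Phi(0)$.

*Fact 2* A continuous periodic regressor is PE if and only if its rows are linearly independent as functions of time.

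*Fact 3* Let $M\ge0$ be bounded with $\int_t^{t+L}M\ge\alpha I$ for all $t\ge0$. If $v(t)\to v_\infty\ne0$, then $\int_0^\infty v^\top Mv\,dt=\infty$. Indeed, $\liminf_{t\to\infty}\int_t^{t+L}v^\top Mv\ge\alpha|v_\infty|^2$.

The objective is to decide, in terms of $T$, $p$, $q$ and the regularity of $\phi$, whether PE of $\phi$ implies PE of $\Delta$.

## III. Preservation of excitation

We first reduce the question to solutions that are singular for all time. This is the standard method of limiting equations [8].

*Lemma 1* Suppose that $\phi$ is $(L,\alpha)$-PE and $\Delta$ is not PE. Then there are times $t_n\to\infty$ such that $M(\cdot+t_n)\to M_*$ weakly-$*$ and $\Phi(\cdot+t_n)\to\Phi_*$ locally uniformly. The limits are bounded on $\mathbb R$ and satisfy, for almost all $t\in\mathbb R$,
$$\dot\Phi_*=-T\Phi_*+M_*,\qquad M_*=M_*^\top\ge0,\qquad \int_t^{t+L}M_*\ge\alpha I,\qquad \det\Phi_*=0. \tag{5}$$

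*Proof* Since $\Delta$ is not PE, for each $n$ there is an interval $[t_n-n,t_n+n]\subset\mathbb R_+$ on which $\int\Delta^2<1/n$. The signal $M$ is bounded, and $\Phi$ is bounded and Lipschitz. Weak-$*$ compactness and the Arzelà–Ascoli theorem give a convergent subsequence. The integral form of (2), positivity and (4) pass to the limit. Finally, $(\det\Phi_*)^2$ has zero integral on every compact interval. ∎

*Proposition 1* Let $p=2$ and $\tau_1\ne\tau_2$. If $\phi$ is PE, then $\Delta$ is PE, for any number of outputs.

*Proof 1* Assume the contrary, take the limits of Lemma 1, and drop the stars. We may suppose $\tau_1<\tau_2$. Since $\Phi$ is bounded on $\mathbb R$,
$$\Phi_{jj}(t)=\int_0^\infty e^{-\tau_js}M_{jj}(t-s)\,ds\ge\alpha e^{-\tau_jL}.$$
The identity $\Phi_{12}\Phi_{21}=\Phi_{11}\Phi_{22}$ then keeps $\Phi_{21}$ away from zero. After conjugating by $\mathrm{diag}(1,-1)$ if necessary, $\Phi_{21}\ge c>0$ on $\mathbb R$.

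By symmetry of $M$, the difference $D:=\Phi_{12}-\Phi_{21}$ obeys
$$\dot D=-\tau_1D+(\tau_2-\tau_1)\Phi_{21}.$$
As $D$ is bounded on $\mathbb R$, it follows that $D\ge(\tau_2-\tau_1)c/\tau_1>0$.

Let $b:=\Phi_{12}/\Phi_{11}$ and $v:=(-b,1)^\top$, so that $\Phi v=0$. Differentiation gives $Mv=-\Phi\dot v=\dot b\,\Phi e_1$, and therefore
$$0\le v^\top Mv=-D\,\dot b. \tag{6}$$
Thus the bounded function $b$ is nonincreasing and has a limit. By (6), $v^\top Mv$ is integrable on $\mathbb R_+$. This contradicts Fact 3. ∎

*Proposition 2* Let $q=1$, and let $p$ and the positive rates be arbitrary. If $\phi$ is PE and uniformly analytic, then $\Delta$ is PE.

*Proof 2* Assume the contrary and apply Lemma 1. By Montel's theorem, a subsequence of $\phi(\cdot+t_n)$ converges locally uniformly to a real-analytic function $\phi_*$ on $\mathbb R$, and $M_*=\phi_*\phi_*^\top$. Drop the stars.

We use the following observation. Suppose that a smooth matrix $G$ has constant rank on an interval, that the columns of $V$ form a smooth basis of its kernel, and that $\dot GV=0$. Then $G\dot V=0$, so $\dot V=VC(t)$ for some matrix $C(t)$. Hence the kernel is constant.

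Take an open interval on which $\Phi$ has its maximal rank, which is less than $p$. Shrinking it if necessary, choose smooth bases $V$ of $\ker\Phi$ and $W$ of $\ker\Phi^\top$. Since $W^\top\dot\Phi V=-W^\top\Phi\dot V=0$, equation (5) gives
$$(W^\top\phi)(\phi^\top V)=0. \tag{7}$$
This is a column times a row, because $q=1$. By continuity, one of the two factors vanishes on a subinterval.

If $\phi^\top V=0$ there, then $\dot\Phi V=0$, and the observation applies to $G=\Phi$. So $\phi^\top v=0$ on the subinterval for a constant $v\ne0$. By analyticity this holds on $\mathbb R$, which contradicts PE.

If $W^\top\phi=0$ there, take $G=\Phi^\top e^{Tt}$. Its derivative is $\phi\phi^\top e^{Tt}$, which annihilates the kernel basis $e^{-Tt}W$. Hence $\phi^\top e^{Tt}w=0$ for a constant $w\ne0$, on the subinterval and then on $\mathbb R$. Let $\tau$ be the largest $\tau_j$ with $w_j\ne0$. Then $v(t):=e^{(T-\tau I)t}w$ has a nonzero limit and $v^\top Mv\equiv0$. This contradicts Fact 3. ∎

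From now on, $H_j[g]$ denotes the periodic response of the filter $H_j(s):=\tau_j/(s+\tau_j)$ to a periodic signal $g$.

*Remark 1* For the nearly collinear regressor $\phi=(1,\ 1+\varepsilon\sin t)^\top$, the periodic solution of (2) satisfies
$$\tau_1\tau_2\Delta=\varepsilon\,(H_2-H_1)[\sin]+\varepsilon^2\big(H_2[\sin^2]-H_1[\sin]\,H_2[\sin]\big).$$
The mean of $\Delta^2$ sets the convergence rate at a fixed gain. It is of order $\varepsilon^2$ for unequal rates, against $\varepsilon^4$ for equal rates. With unequal rates and small $\varepsilon$, $\Delta$ also changes sign in every period. So Propositions 1 and 2 cannot be strengthened to a pointwise lower bound on $|\Delta|$.

## IV. Loss of excitation

With several outputs, the product (7) can vanish although neither factor does. This already happens for sinusoidal regressors.

*Proposition 3* Let $p\ge3$, $d>0$ and $\omega>0$.

(a) For every $q\ge2$ there is a degenerate regressor that is a trigonometric polynomial in $\omega t$. For $p=3$ its degree is one.

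(b) For $q=p$ there is a degenerate regressor $\phi=C_0+C_1\cos\omega t+C_2\sin\omega t$ whose determinant is a nonzero constant.

*Proof 3* Order the parameters so that $\tau_1=\tau_{\max}$ and $\tau_2=\tau_{\min}$. Let $\phi_j^\top$ be the $j$th row of $\phi$. For the periodic solution of (2), the entries of $T\Phi$ are $H_j[\phi_j^\top\phi_l]$. We shall find a scalar function $f$ such that
$$H_1[\phi_1^\top\psi]-H_2[\phi_2^\top\psi]=f\,H_3[\phi_3^\top\psi] \tag{8}$$
for $\psi=\phi_1,\dots,\phi_p$. The first three rows of $\Phi$ are then dependent at every time.

*Step 1: reduction to two equations.* Put $h_j:=H_j(i\omega)$ and $k_j:=H_j(2i\omega)$. Let $A\ge1$ and $B\in\mathbb C$ satisfy
$$\rho:=|B-1|\le A-1. \tag{9}$$
Write $B-1=\rho e^{2i\vartheta}$ and define
$$n:=\Big(1,\ \ e^{i\vartheta}\sqrt{\tfrac{A-1+\rho}{2}},\ \ ie^{i\vartheta}\sqrt{\tfrac{A-1-\rho}{2}}\Big)^\top .$$
Then $|n|^2=A$ and $n^\top n=B$. For $\xi_1,\xi_2\in\mathbb C$, set $\zeta_j:=\xi_je^{i\omega t}$ and
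$$\phi_1=\mathrm{Re}(\zeta_1n),\qquad \phi_2=\mathrm{Re}(\zeta_2n),\qquad \phi_3=(1,0,0)^\top. \tag{10}$$
For $j,l\in\{1,2\}$ we get
$$H_j[\phi_j^\top\phi_l]=\tfrac12\mathrm{Re}\big(A\zeta_j\bar\zeta_l+Bk_j\zeta_j\zeta_l\big),\qquad H_j[\phi_j^\top\phi_3]=\mathrm{Re}(h_j\zeta_j),$$
$$H_3[\phi_3^\top\phi_l]=\mathrm{Re}(h_3\zeta_l),\qquad H_3[\phi_3^\top\phi_3]=1.$$
Thus (8) holds for $\psi=\phi_3$ with $f:=\mathrm{Re}(Fe^{i\omega t})$ and $F:=h_1\xi_1-h_2\xi_2$. Comparing the harmonics $0$ and $2\omega$ shows that it also holds for $\psi=\phi_1,\phi_2$ provided that
$$A(\xi_1-\xi_2)=F\bar h_3,\qquad B(k_1\xi_1-k_2\xi_2)=Fh_3. \tag{11}$$
Choose
$$\xi_1:=A-h_2\bar h_3,\qquad \xi_2:=A-h_1\bar h_3. \tag{12}$$
Then $F=A(h_1-h_2)$, and the first equation of (11) holds. Define also
$$\mu:=\mathrm{Im}(\xi_1\bar\xi_2)=A\,\mathrm{Im}\big((h_1-h_2)\bar h_3\big)-|h_3|^2\,\mathrm{Im}\big((h_1-h_2)\bar h_1\big). \tag{13}$$
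If $\mu\ne0$, the first components $\mathrm{Re}\,\zeta_1$, $\mathrm{Re}\,\zeta_2$, $1$ of the rows (10) are independent functions.

Let $\phi^{(3)}$ be the $3\times3$ matrix with these rows. Expand its determinant along the third row and use $\mathrm{Re}(\zeta_jn_l)=\mathrm{Re}\,\zeta_j\,\mathrm{Re}\,n_l-\mathrm{Im}\,\zeta_j\,\mathrm{Im}\,n_l$. This gives
$$|\det\phi^{(3)}(t)|=\tfrac12|\mu|\sqrt{(A-1)^2-\rho^2}. \tag{14}$$

*Step 2: first-order filters.* Here $k_j=h_j/(2-h_j)$, so
$$k_1\xi_1-k_2\xi_2=\frac{(h_1-h_2)(2A-h_1h_2\bar h_3)}{(2-h_1)(2-h_2)}.$$
The second equation of (11) is therefore solved by
$$B=B(A):=\frac{A(2-h_1)(2-h_2)h_3}{2A-h_1h_2\bar h_3}. \tag{15}$$
Since $|h_j|<1$ and $|2-h_j|<2$, this function is continuous on $[1,\infty)$ and $|B(5)|\le20/9$. So (9) is strict at $A=5$. At $A=1$ we have $|B(A)-1|\ge A-1$. Hence (9) is an equality at some $A_0\in[1,5)$.

Substituting $h_1-h_2=i\omega d/\big((i\omega+\tau_1)(i\omega+\tau_2)\big)$ in (13) gives
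$$\mu=\frac{d\,\omega\,\tau_3\,\big[(A-1)\tau_1\tau_2\tau_3+A\omega^2(\tau_1+\tau_2-\tau_3)\big]}{(\omega^2+\tau_1^2)(\omega^2+\tau_2^2)(\omega^2+\tau_3^2)}. \tag{16}$$
This is positive for all $A\ge1$, because $\tau_3\le\tau_1$.

*Step 3: proof of (a).* Take $A=A_0$. The third component of $n$ vanishes, so we regard $\phi_1,\phi_2,\phi_3$ as $\mathbb R^2$-valued. By Fact 2, this settles $p=3$, $q=2$.

For $p>3$, view (8) as a linear equation for an $\mathbb R^2$-valued trigonometric polynomial $\psi$ of degree at most $p$. There are $4p+2$ real unknowns. Both sides have degree at most $p+1$, so there are at most $2p+3$ real equations. The solution space thus has dimension at least $2p-1\ge p$. Complete $\phi_1,\phi_2,\phi_3$ to $p$ independent solutions and use them as rows. For $q>2$, append zero columns.

*Step 4: proof of (b).* Take $A=5$ and $\phi=\mathrm{diag}(\phi^{(3)},I_{p-3})$. By (14) and continuity, $\det\phi$ is a nonzero constant. The periodic solution of (2) is block diagonal, and its first block is singular. ∎

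*Remark 2* For $p=3$, the first column of the regressor in (a) is PE and uniformly analytic. By Proposition 2, that output alone gives a PE determinant. Adding the second, noise-free output destroys this property.

The obstruction is not specific to first-order filters.

*Proposition 4* Let $p=q\ge3$. Replace (2) by $\Phi_{jl}=H_j[M_{jl}]$, where the $H_j$ are real proper rational functions with $H_j(0)=1$ and with all poles and zeros in the open left half-plane. Suppose that the $H_j$ are not all equal. Then, for some $\omega>0$, there is a regressor of the form in Proposition 3(b), with nonzero constant determinant, whose periodic response $\Phi$ is singular at every time.

*Proof 4* If $H_j/H_l$ is real on the imaginary axis, it is an even rational function. Its poles and zeros lie in the open left half-plane, so it is constant and $H_j=H_l$. Hence we can choose $\omega$ and three indices, called $1,2,3$, for which the antisymmetric numbers $m_{jl}:=\mathrm{Im}(h_j\bar h_l)$ do not all vanish.

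The equalities $m_{13}=m_{23}$, $m_{21}=m_{31}$ and $m_{12}=m_{32}$ together would force them all to vanish. After relabeling, we therefore have $\mathrm{Im}((h_1-h_2)\bar h_3)\ne0$. In particular $H_1\ne H_2$, and a small change of $\omega$ also ensures $k_1\ne k_2$.

Step 1 of Proof 3 applies to these filters without change. As $A\to\infty$, the solution $B$ of (11)–(12) tends to $(h_1-h_2)h_3/(k_1-k_2)$, while $|\mu|\to\infty$ by (13). For large $A$, (9) is strict and $\mu\ne0$. Take $\phi=\mathrm{diag}(\phi^{(3)},I_{p-3})$. ∎

For a single output, a smooth regressor can alternate between the two factors of (7). The next lemma lets us close such an alternation into a periodic orbit.

*Lemma 2* Let $\mathcal V$ be a subspace of $\mathbb R^p$ and $\mathcal I$ an open interval. Let $g:\mathcal I\to\mathcal V$ be continuous and take two linearly independent values. For every $r\in\mathcal V$ there is a smooth, compactly supported $\psi:\mathcal I\to\mathcal V$ whose values span $\mathcal V$ and which satisfies
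$$\int_{\mathcal I}\psi\psi^\top g\,dt=r,\qquad \psi^\top g\not\equiv0.$$

*Proof* Let $m=\dim\mathcal V$. Take smooth functions $\chi_1,\dots,\chi_{m+2}$ with disjoint compact supports in $\mathcal I$ and $\int\chi_j^2=1$, and put $\gamma_j:=\int\chi_j^2g$. Concentrating $\chi_1$ and $\chi_2$ near suitable points makes $\gamma_1$ and $\gamma_2$ independent. For $\psi=\sum_j\chi_ja_j$ with $a_j\in\mathcal V$, the integral equals $\sum_ja_ja_j^\top\gamma_j$.

Let $a_3,\dots,a_{m+2}$ be a basis of $\mathcal V$, and put $r':=r-\sum_{j\ge3}a_ja_j^\top\gamma_j$. By independence, there is $x\in\mathcal V$ with $x^\top\gamma_1>0$ and $(r'-x)^\top\gamma_2>0$. Set
$$a_1:=\frac{x}{\sqrt{x^\top\gamma_1}},\qquad a_2:=\frac{r'-x}{\sqrt{(r'-x)^\top\gamma_2}}.$$
The sum then equals $r$, and $\int\chi_1\psi^\top g=a_1^\top\gamma_1>0$. ∎

*Proposition 5* Let $p\ge3$, $d>0$ and $q=1$. For every $L>0$ there is a degenerate $C^\infty$ regressor of period $L$.

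*Proof 5* Put $S:=(e^{TL}-I)^{-1}$. Choose $v,w\in\mathbb R^p$ such that each of the triples
$$\{w,\ v,\ Tv\},\qquad \{v,\ Sw,\ TSw\}$$
is linearly independent. This is possible because both Gram determinants are nonzero polynomials in $(v,w)$ when $p\ge3$ and $T$ is not scalar.

Let $\Pi_v$ and $\Pi_w$ be the orthogonal projections onto $v^\perp$ and $w^\perp$, and define
$$g_1(t):=\Pi_we^{-Tt}v,\qquad g_2(t):=\Pi_ve^{Tt}Sw.$$
For each $j$, the vectors $g_j(0)$ and $\dot g_j(0)$ are independent. By analyticity, $g_j$ takes two independent values on every open interval.

Let $\mathcal I_1=(0,L/2)$, $\mathcal I_2=(L/2,L)$ and $N_j:=\int_{\mathcal I_j}e^{Tt}\phi\phi^\top dt$. On $\mathcal I_1$, set $\phi=e^{-Tt}\psi_1$, where $\psi_1$ is given by Lemma 2 with $\mathcal V=w^\perp$, $g=g_1$ and $r=0$. Then
$$w^\top e^{Tt}\phi=0\ \text{ on }\mathcal I_1,\qquad N_1v=0. \tag{17}$$
In particular, $N_1^\top Sw\in v^\perp$. On $\mathcal I_2$, set $\phi=\psi_2$, where $\psi_2$ is given by Lemma 2 with $\mathcal V=v^\perp$, $g=g_2$ and $r=-N_1^\top Sw$. Then
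$$\phi^\top v=0\ \text{ on }\mathcal I_2,\qquad w^\top S(N_1+N_2)=0. \tag{18}$$
The $L$-periodic extension of $\phi$ is smooth. The periodic solution of (2) satisfies
$$e^{Tt}\Phi(t)=S(N_1+N_2)+\int_0^te^{Ts}\phi\phi^\top ds.$$
By (17)–(18), $w^\top e^{Tt}\Phi(t)=0$ on $[0,L/2]$ and $\Phi(t)v=0$ on $[L/2,L]$. So $\Phi$ is always singular.

Finally, suppose $x^\top\phi\equiv0$. The values of $\psi_2$ span $v^\perp$, so $x$ is a multiple of $v$. But $v^\top\phi=\psi_1^\top g_1\not\equiv0$ on $\mathcal I_1$. Hence $x=0$, and $\phi$ is PE by Fact 2. ∎

## V. Excitation level and estimator convergence

A designer who knows the excitation level can still use unequal rates. Let $\alpha_\star(T,L)$ be the supremum of those $\alpha$ for which some $(L,\alpha)$-PE regressor, with $\|\phi(t)\|\le1$ and any number of columns, gives a determinant that is not PE. Set $\alpha_\star=0$ if there is no such regressor.

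*Proposition 6* Let $\|\phi(t)\|\le1$, and let $\phi$ be $(L,\alpha)$-PE with
$$\alpha>2e^{\tau_{\min}L}\,\tau_{\min}^{-3}\,d^2. \tag{19}$$
Then $\liminf_{t\to\infty}\Delta(t)>0$. Moreover, for $p\ge3$ and $\omega=2\pi/L$,
$$\frac{L\,\omega^2\tau_{\min}^8}{900\,(\omega^2+\tau_{\max}^2)^6}\;d^2\ \le\ \alpha_\star(T,L)\ \le\ \frac{2e^{\tau_{\min}L}}{\tau_{\min}^3}\;d^2. \tag{20}$$

*Proof 6* We may take $\Phi(0)=0$. Write $\tau=\tau_{\min}$ and $e^{-Ts}=e^{-\tau s}(I-E(s))$, where $E(s)$ is diagonal and $\|E(s)\|\le d\,s$. For a unit vector $x$ and $t\ge L$, put
$$Q:=\int_0^te^{-\tau s}|\phi^\top(t-s)x|^2ds\ \ge\ Q_0:=\alpha e^{-\tau L}.$$
The Cauchy–Schwarz inequality gives
$$x^\top\Phi(t)x\ge Q-\sigma\sqrt Q,\qquad \sigma^2:=d^2\int_0^\infty s^2e^{-\tau s}ds=\frac{2d^2}{\tau^3}.$$
Under (19), $Q_0>\sigma^2$, so $x^\top\Phi(t)x\ge\kappa:=Q_0-\sigma\sqrt{Q_0}>0$. Every eigenvalue of the real matrix $\Phi(t)$ then has real part at least $\kappa$. Hence $\Delta(t)\ge\kappa^p$. This proves the first claim and the upper bound.

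For the lower bound, take the regressor of Step 4 in Proof 3, with $A=5$, and let $\xi=(\xi_1,\xi_2)^\top$. The mean of $\phi\phi^\top$ over a period is
$$\mathrm{diag}\big(\tfrac52\mathrm{Re}(\xi\xi^*),\ I_{p-2}\big).$$
Since $|\xi_j|\le6$, the matrix $\mathrm{Re}(\xi\xi^*)$ has trace at most $72$, and its determinant is $\mu^2$. The $h_j$ lie on a circle of diameter one, so $\mu\le|\xi_1-\xi_2|\,|\xi_2|\le6$. The mean is therefore at least $(\mu^2/36)I$.

Also $\|\phi\|^2\le5|\xi|^2+1\le19^2$. So $\phi/19$ is a degenerate regressor of norm at most one and is $(L,L\mu^2/114^2)$-PE. By (16),
$$\mu\ge\frac{4\,d\,\omega\,\tau_{\min}^4}{(\omega^2+\tau_{\max}^2)^3},$$
which gives the lower bound. ∎

*Remark 3* For $d=0$, which includes $p=1$, scaling $\phi$ in Proposition 6 recovers the known preservation of PE [6]. This completes the table of Section I. The constants in (20) do not depend on $p$. For fixed $L$ and rates in a fixed compact subset of $(0,\infty)$, the spread that can be tolerated at a small level $\alpha$ is therefore of order $\sqrt\alpha$.

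*Corollary 7* Consider (1)–(3) with a PE regressor $\phi$ and a given $\nu\in\mathcal L_2$.

(a) Suppose that at least one of the following holds:

- $p\le2$;
- $d=0$;
- $q=1$ and $\phi$ is uniformly analytic;
- $\|\phi\|\le1$ and (19) is satisfied.

Then $\hat\theta\to\theta$ for all gains and initial conditions. Convergence is exponential if $\nu$ decays exponentially.

(b) Suppose that $\phi$ is a degenerate regressor plus an exponentially decaying signal. Then, for every $\Lambda$, $\Phi(0)$ and $\mathcal Y(0)$, the estimate has a limit, and this limit equals $\theta$ for exactly one value of $\hat\theta(0)$.

*Proof 7* Put $\bar\theta:=\theta-\hat\theta$ and $\epsilon:=\mathcal Y-\Phi\theta$. Since $\mathrm{adj}(\Phi^\top\Phi)\Phi^\top=\Delta\,\mathrm{adj}\,\Phi$,
$$\dot\epsilon=-T\epsilon+\phi\nu,\qquad \dot{\bar\theta}=-\Delta^2\Lambda\bar\theta-\Delta\Lambda\,\mathrm{adj}(\Phi)\,\epsilon. \tag{21}$$
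Thus $\epsilon\to0$, exponentially if $\nu$ decays exponentially.

In case (a), $\Delta$ is PE by Propositions 1, 2 and 6. The second equation of (21) is then an exponentially stable diagonal system whose input is $O(|\epsilon|)$.

In case (b), $\Phi$ approaches a singular periodic matrix exponentially, so $\Delta$ decays exponentially. Hence
$$\bar\theta(\infty)=\exp\Big(-\Lambda\int_0^\infty\Delta^2dt\Big)\bar\theta(0)+c,$$
where $c$ does not depend on $\bar\theta(0)$ and the matrix is invertible. ∎

## VI. Example: loss of tracking

### A. A degenerate regressor that can be checked by hand

Let $T=\mathrm{diag}(7,7,1)$ and
$$J=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad \Phi_0=\begin{bmatrix}25&0&7\\0&1&-1\\25&-25&32\end{bmatrix},\qquad M_0=\begin{bmatrix}175&24&50\\24&7&0\\50&0&32\end{bmatrix}.$$
The leading minors of $M_0$ are $175$, $649$ and $3268$, so $M_0>0$. The regressor $\phi(t)=e^{Jt}M_0^{1/2}$ is thus invertible at every instant, and one noise-free sample of (1) determines $\theta$.

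Direct multiplication gives $TJ=JT$ and $T\Phi_0+J\Phi_0-\Phi_0J=M_0$. Hence $e^{Jt}\Phi_0e^{-Jt}$ is the periodic solution of (2). The third row of $\Phi_0$ is the first row minus $25$ times the second, so this solution is always singular.

### B. The adaptive controller

Let $p\ge3$ and $d>0$, and let $\phi_0$ be any of the degenerate regressors constructed above for $T$. Consider the plant
$$\dot x=u+\Omega(t)\theta,\qquad y=x\in\mathbb R^q,\qquad \Omega:=(\dot\phi_0+\phi_0)^\top. \tag{22}$$
It belongs to the class of [7], with $\mathcal A=\mathcal D=0$ and $\mathcal B_0=\mathcal C=I$. It satisfies Assumptions 1–5 there with $P=\Gamma=I$.

The observer filters are
$$\dot{\hat z}=-\hat z+y+u,\qquad \dot\Upsilon=-\Upsilon+\Omega.$$
Both $\Upsilon-\phi_0^\top$ and $\bar z:=x-\Upsilon\theta-\hat z$ decay as $e^{-t}$, independently of $u$. In particular, the regressor $\Upsilon^\top$ is bounded and PE. Nevertheless, Corollary 7(b) gives $\bar\theta(\infty)\ne0$ for all but one value of $\hat\theta(0)$.

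For the reference $x_d=0$, the certainty-equivalent control of [7] is $u=-\Omega\hat\theta-K(\hat z+\Upsilon\hat\theta)$ with $K>0$. It yields
$$\dot x=-Kx+K\bar z+(\Omega+K\Upsilon)\bar\theta.$$
The forcing term approaches $\dot g+(I+K)g$, where $g:=\phi_0^\top\bar\theta(\infty)$. When $\bar\theta(\infty)\ne0$, the periodic function $g$ is not identically zero, by Fact 2. Neither is the limiting forcing term, since $\dot g=-(I+K)g$ has no nonzero periodic solution. The tracking error therefore approaches a nonzero periodic signal, for every choice of $K$ and $\Lambda$.

Thus the conclusions that Proposition 3 and Corollary 5 of [7] draw from PE alone need a further hypothesis when $p\ge3$ and $T$ is not scalar. Any of the conditions in Corollary 7(a) restores parameter convergence. The rectifier studied in [7] has one unknown parameter and is not affected.
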